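# Contrastive Learning Against an Arbitrary Background

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contrastive topic model describes the topics that occur in a foreground corpus and are missing from a background corpus. Its appeal is that the background should not have to be learned, yet the spectral guarantees require the background to consist of a few linearly independent topics. This paper lets the background be any distribution over topics and determines, up to constant factors, when the contrast can still be recovered. With a vocabulary of $D$ words and foreground-specific topics at distance $\varepsilon$ from the background, documents of length $\Theta((D/\varepsilon^2)^{1/3}+1/\varepsilon)$ are necessary and sufficient. This is far below the $\sqrt D/\varepsilon^2$ words needed to recognize a topic in a single document. We also find the trade-off between the length of the documents and their number. For fixed $\varepsilon$ and lengths $\ell$ between the threshold and $\sqrt{D/\log D}$, the number of documents required is $\exp(\Theta(D/\ell^2))$. The same arguments determine the approximate degree of uniformity testing.

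## 1 Introduction

Much of what is found in a specialized collection of documents is also found everywhere else. Zou, Hsu, Parkes and Adams [1] proposed to remove the common part by subtracting a multiple $\gamma$ of the background moments from the foreground moments. Shared topics then have non-positive weights, and a tensor decomposition isolates the topics whose weights stay positive. They motivate the method by backgrounds that are too complicated to learn. Their analysis, however, takes all topics to be linearly independent, and under that assumption the background is itself determined by three words per document [2].

A general news archive may contain far more word distributions than words, or a continuum of them. Many background topics can then jointly imitate the low-order moments of a topic that resembles none of them. Longer documents give higher moments and make imitation harder. This leads to our question: *How long must documents be, and how many are needed, to learn the contrast when the background is unrestricted?*

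One approach is to test each document against a candidate topic and count the documents that pass. For separation $\varepsilon$ in total variation, such a test needs order $\sqrt D/\varepsilon^2$ words per document [3]. We show that much shorter documents suffice. The frequency of a topic in a corpus can be measured even when no individual document can be attributed to it.

**Our contributions.** We find the smallest separation at which contrastive learning is possible, as a function of the vocabulary size, the document length, the corpus size, the smallest foreground-specific weight and $\gamma$. The upper and lower bounds match up to universal constants. The estimator applies a polynomial filter to the contrast tensor of [1], taken at the order of the document length. The lower bound holds even if the foreground model is given. All results concern information rather than running time.

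## 2 Contrastive learning with an arbitrary background

A *topic* is a probability vector on $[D]$, and $d(p,q):=\frac12\|p-q\|_1$. A *topic model* is a probability measure on topics. A document is generated by drawing a topic from the model and then $\ell$ independent words from that topic. For a finite signed measure $\nu$ on topics, let $\|\nu\|$ be its total variation norm and put
$$M_\ell(\nu):=\int p^{\otimes \ell}\,d\nu(p).$$
When $\nu$ is a topic model, this tensor is the law of a document. The norm $\|\cdot\|_1$ on tensors is entrywise.

We observe $N$ independent documents from a foreground model $F$ and $N$ from a background model $G$. Fix $0<\varepsilon\le1$, $0<w\le 1/2$ and $\gamma\ge3$, all known to the learner. The pair $(F,G)$ is *admissible* if
$$F=\sum_{t\in A}w_t\,\delta_{\mu_t}+F_B,\qquad 0\le F_B\le\gamma G,\qquad w_t\ge w, \tag{1}$$
and each $\mu_t$ is at distance at least $\varepsilon$ from the support of $G$ and from the other $\mu_{t'}$. The goal is to learn the foreground-specific model $\{(\mu_t,w_t)\}_{t\in A}$.

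For finite mixtures, $F_B\le\gamma G$ is the condition on $\gamma$ in [1, Proposition 1]. Nothing else is assumed about $G$. It may be an overcomplete mixture or an admixture model, and its topics may use the same words as the $\mu_t$.

The direct route is to learn $F$ and $G$ separately. For $K$ arbitrary topics, identifiability takes $2K-1$ words per document [4, 5]. The algorithm of [6] handles general mixing measures, using a document length polynomial, and a corpus size exponential, in the dimension of the support. Sharp rates are known for a two-word vocabulary, where the mixing measure can be learned to Wasserstein error $1/\ell+1/\sqrt{\ell\log N}$ over a wide range of $\ell$ [7, 8]. Work on testing with heterogeneous sources asks whether all the sources [9], or their average [10], equal a reference distribution. Here we must decide whether some fraction of them do, while the others are free to mask that fraction.

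The closest results in high dimension come from quantum query complexity, where algorithms yield polynomials [11]. At constant distance, uniformity testing takes $\Theta(D^{1/3})$ queries [12, 13], by its relation to the collision problem [14]. Our exponent $1/3$ has the same origin. For general $\varepsilon$, the best quantum bound known to us is $O(\min\{D^{1/3}/\varepsilon^{4/3},\,D^{1/2}/\varepsilon\})$ [15]. Our polynomials have smaller degree than this, and we also control the cost of estimating them from a finite corpus.

Throughout, $c$ and $C$ denote positive universal constants, which may change between occurrences unless they are numbered.

## 3 The resolution of a pair of corpora

Define
$$\rho(k):=\left(\frac{D}{\ell^2k}+\frac{\sqrt D}{\ell\,k^{3/2}}+\frac1{\ell k}\right)^{1/2},\qquad k_*:=\min\{\ell,\log N\},\qquad \rho_*:=\rho(k_*), \tag{2}$$
and let $\Lambda:=\log(\gamma/w)$. The next two theorems show that the critical separation is $\Lambda\rho_*$. They are proved in Appendices A and C.

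**Theorem 1** (Recovery)**.** *There is a constant $C$ with the following property. Suppose $N\ge(D\ell\gamma/w)^C$ and $\varepsilon\ge C\Lambda\rho_*$. For every admissible pair, with probability at least $0.99$, Algorithm 1 returns exactly one estimate $(\hat\mu_t,\hat w_t)$ for each $t\in A$ and nothing else, and*
$$d(\hat\mu_t,\mu_t)\le C\Lambda\rho_*/5\le\varepsilon/5,\qquad |\hat w_t-w_t|\le w/10 .$$
*If $F$ is known, the first hypothesis can be weakened to $N\ge(\gamma/w)^C$, and the topics are recovered exactly.*

**Theorem 2** (Impossibility)**.** *There is a constant $c$ with the following property. Suppose $D\ge5$, $N\ge\gamma/w$ and $\varepsilon\le c\min\{1,\Lambda\rho_*\}$. Then there are admissible pairs $(F,G_1)$ and $(F,G_2)$ such that:*

- *each has exactly one foreground-specific topic, and these two topics have disjoint supports;*
- *the laws of the two background corpora are within $0.01$ in total variation, and are identical if $\log N\ge\ell$.*

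*Thus, on one of the two pairs, any estimate of the foreground-specific topic has error at least $1/2$ with probability at least $0.49$.*

The last term in (2) is the one-dimensional rate of [7, 8]. For constant $k$, the middle term is the rate for testing a single document [3]. The first term dominates when $\ell^2\le Dk$.

**Unlimited data.** When $\log N\ge\ell$, the middle term of $\rho_*^2$ is the geometric mean of the other two, so $\rho_*^2\asymp D/\ell^3+1/\ell^2$. Solving $\varepsilon\asymp\Lambda\rho_*$ for $\ell$ gives the following.

**Corollary 1.** *Let $D\ge5$ and $\varepsilon\le c$. The least document length at which some corpus size allows recovery to accuracy $\varepsilon/5$ is*
$$\Theta\!\left(\Big(\frac{D\Lambda^2}{\varepsilon^2}\Big)^{1/3}+\frac{\Lambda}{\varepsilon}\right).$$

**The cost of short documents.** Now fix $\varepsilon\le c$, $w$ and $\gamma$, and let $D$ grow. For $\ell\le\sqrt D$, making $\rho_*$ smaller than a given constant requires $k_*$ of order $D/\ell^2$, and this order suffices.

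**Corollary 2.** *For $C'D^{1/3}\le\ell\le\sqrt{D/\log D}$, the number of documents necessary and sufficient for recovery is $\exp(\Theta(D/\ell^2))$. Here $C'$ and the implied constants depend on $\varepsilon,w,\gamma$.*

In particular, corpora of polynomial size first suffice at length $\Theta(\sqrt{D/\log D})$.

## 4 Filtering the contrast tensor

### 4.1 The estimator

By (1), the contrast tensor of order $\ell$ is
$$M_\ell(F)-\gamma M_\ell(G)=\sum_{t\in A}w_t\,\mu_t^{\otimes\ell}-M_\ell(\gamma G-F_B). \tag{3}$$
The measure $\gamma G-F_B$ is non-negative, but its moment tensor need not have low rank. In place of a decomposition, we pair (3) with a test tensor that responds only to topics near a candidate $q$.

**Proposition 1** (Filter)**.** *There are constants $c_0,C_0$ with the following property. Let $1\le h\le k\le c_0\ell$ with $k$ an integer, and put $\eta:=6e^{-h}$ and $r:=C_0h\rho(k)$. For every topic $q$ there is $\varphi_q:[D]^\ell\to\mathbb R$ with $|\varphi_q|\le e^{C_0k}$ such that $K_q(p):=\langle\varphi_q,p^{\otimes\ell}\rangle$ satisfies*
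$$-\eta\le K_q(p)\le1+\eta\ \text{ for all topics }p,\qquad K_q(q)\ge1-\eta,\qquad |K_q(p)|\le\eta\ \text{ if }d(p,q)\ge r .$$

Increasing $k$ sharpens the filter and enlarges its entries. A corpus of size $N$ can support $k$ of order $\log N$.

> **Algorithm 1** Filtered contrast estimator
>
> **input** Foreground and background documents; $\varepsilon,w,\gamma$; a finite candidate set $Q$ and filters $\varphi_q$ (specified in Appendix A).
> **output** Foreground-specific topics and weights.
>
> 1. Let $\hat M^{\mathsf f}$ and $\hat M^{\mathsf b}$ be the empirical distributions of the documents in the two corpora.
> 2. For each $q\in Q$, compute the score $\hat s(q):=\langle\varphi_q,\hat M^{\mathsf f}-\gamma\hat M^{\mathsf b}\rangle$.
> 3. While some remaining candidate has score at least $w/2$: take a remaining $q$ of largest score, output $(q,\hat s(q))$, and delete all candidates within distance $\varepsilon/2$ of $q$.

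### 4.2 Constructing the filter

We first describe the idea informally. Given topics $p$ and $q$, consider the two distributions on $[D]\times\{+,-\}$ with masses
$$\tfrac14(\sqrt{p_i}\pm\sqrt{q_i})^2\qquad\text{and}\qquad\tfrac14(\sqrt{p_i}\mp\sqrt{q_i})^2 .$$
Their inner product is $\|p-q\|_2^2/8$, so their supports are disjoint exactly when $p=q$. As in the orthogonality test of [12], sample $m\le D$ points from the first distribution and weigh the sampled set under the second.

The weight is never negative. It is exactly zero if $p=q$, and typically at least of order $m\varepsilon^2/D$ if $d(p,q)\ge\varepsilon$. Because zero is an endpoint of its range, a Chebyshev polynomial of degree $\sqrt{D/m}/\varepsilon$ separates the two cases. Balancing this degree against $m$ gives $(D/\varepsilon^2)^{1/3}$. The square roots cancel on averaging, since negating $\sqrt{p_i}$ only exchanges the two signs.

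To control the entries of $\varphi_q$, we use a version of this experiment that factors over words. For $v\ge0$, let $b:=1/\max\{1,4v\}$ and define
$$f_\theta(x;v):=e^{-2b(x-v)}\Big[1-4bv+b\sum_{\pm}(\sqrt x\pm\sqrt v)^2\,e^{-\theta(\sqrt x\mp\sqrt v)^2}\Big]. \tag{4}$$
This expression is even in $\sqrt x$, so it is an entire function of $x$.

**Proposition 2** (One-word factor)**.** *Let $v\ge0$.*

*(a) For $x\ge0$, the map $\theta\mapsto f_\theta(x;v)$ is the Laplace transform of a non-negative measure on $[0,\infty)$ of mass at most one. If $x=v$, this measure is $\delta_0$.*

*(b) For $x,\theta\ge0$,*
$$f_\theta(x;v)\le\exp\Big(-\frac18\min\Big\{|x-v|,\ \frac{\theta(x-v)^2}{1+x+v}\Big\}\Big).$$

*(c) There is a universal $\lambda_0\in(0,1)$ such that, for $\theta\in[1,2]$ and $0<\lambda\le\lambda_0$, some function $\psi$ on the non-negative integers satisfies, for every $x\ge0$ and $n\sim\mathrm{Poi}(x/\lambda)$,*
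$$\mathbb E\,\psi(n)=f_\theta(x;v),\qquad \mathbb E\,\psi(n)^2\le1+C\lambda^2\min\{1,v\}^2 .$$

The bound in (c) does not depend on $x$. This is what allows background topics to put large probability on words that are rare under $q$. Both propositions are proved in Appendix B.

## 5 Concealing a topic

### 5.1 Imitation by distant topics

For the lower bound, we reproduce the moments of the uniform topic $u$ using only topics far from it.

**Proposition 3** (Imitation)**.** *There are constants $c_2,C_2$ with the following property. Let $D$ be even, let $k\in[1,\ell]$ be real, and let $\varepsilon\le c_2\min\{1,k\rho(k)\}$. There is a signed measure $\nu$ of total mass one, supported on $\{p:d(p,u)\ge\varepsilon\}$, such that*
$$\|\nu\|\le1+e^{C_2\varepsilon/\rho(k)},\qquad\|M_\ell(\nu)-u^{\otimes\ell}\|_1\le e^{-10k}.$$
*If $k=\ell$, one can take $M_\ell(\nu)=u^{\otimes\ell}$.*

Writing $\nu=\nu_+-\nu_-$, the measures $\nu_+$ and $\delta_u+\nu_-$ have almost the same moments, and only the second contains $u$.

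The proof, in Appendix C, extrapolates to $u$ along a one-parameter family of topic models. This use of Chebyshev extrapolation follows the moment-matching method of [16]. The last two terms of (2) come from the paired perturbations of [3]. The first comes from symmetric Dirichlet distributions, whose role resembles that of the small-range distributions of [17].

### 5.2 Approximate degree

The two constructions also answer a question about polynomials.

**Corollary 3.** *Let $D$ be even and $\varepsilon\le c_2$. Consider polynomials $P$ with values in $[0,1]$ on all topics, with $P(u)\ge2/3$, and with $P(p)\le1/3$ whenever $d(p,u)\ge\varepsilon$. Their least degree is $\Theta((D/\varepsilon^2)^{1/3}+1/\varepsilon)$.*

*Proof.* Let $\ell$ be a large constant times the stated bound. Apply Proposition 1 with $h=5$ and $k=\lfloor c_0\ell\rfloor$, and take $P=(K_u+\eta)/(1+2\eta)$.

Conversely, let $P$ have degree $\ell$. On topics, $P(p)$ is a linear function of $p^{\otimes\ell}$. Since $\ell\rho(\ell)\ge1$, Proposition 3 applies with $k=\ell$ and gives
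$$\tfrac12\le P(u)-\tfrac16=\int(P-\tfrac16)\,d\nu\le\tfrac16\|\nu\|.$$
Hence $e^{C_2\varepsilon/\rho(\ell)}\ge2$, that is, $\rho(\ell)\le C\varepsilon$. ∎

The bounds previously known to us are $\Omega(D^{1/3}+1/\varepsilon)$, from the polynomial arguments behind the quantum lower bounds (see [18]), and the upper bound implied by [15]. The authors of [15] conjecture that their query bound is optimal. Symbol frequencies are linear in the indicator variables of an input string, so Corollary 3 shows that a lower bound on approximate degree cannot prove that conjecture.

## 6 Discussion

Subtracting background moments remains an optimal way to learn a contrast when the background has no structure, provided the moments have high enough order. The multiplier $\gamma$ affects the critical separation only through $\log(\gamma/w)$. When the foreground is known, finitely many background documents identify its specific topics exactly. This extends the robustness observation of [1, Section 5.1], which assumed disjoint supports.

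Two limitations remain. Algorithm 1 searches an exponentially large net when $F$ is unknown, and we make no claim of computational efficiency. Also, for unknown $F$ the bounds match only once $N$ exceeds a fixed polynomial in $D\ell\gamma/w$. For smaller corpora, the cost of estimating the foreground topics themselves must enter the rate.

## A Proof of Theorem 1

**Parameters.** In this appendix $C$ is the constant of the theorem, taken sufficiently large. Set
$$\eta:=\frac{w}{100\gamma},\qquad h:=\log(6/\eta)\le5\Lambda,\qquad k:=\big\lfloor\min\{c_0,1/(4C_0)\}\,k_*\big\rfloor .$$
Since $\rho_*\ge1/\ell$ and $\varepsilon\le1$, the hypotheses give $\ell\ge C\Lambda$. They also give $\log N\ge C\Lambda$. Hence $h\le k$, and $\rho(k)/\rho_*$ is bounded independently of $C$. Proposition 1 therefore provides filters with $r\le C\Lambda\rho_*/5\le\varepsilon/5$ and $|\varphi_q|\le N^{1/4}$.

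If $F$ is unknown, let $Q$ be a $\tau$-net of the topics with $\tau:=\eta/(2\ell N^{1/4})$ and $|Q|\le(3/\tau)^D$. If $F$ is known, let $Q$ be its atoms of mass at least $w$, so that $|Q|\le1/w$. We have
$$|K_q(p)-K_q(p')|\le2\ell N^{1/4}d(p,p').$$
So in either case each $\mu_t$ has a candidate $q_t\in Q$ with $K_{q_t}(\mu_t)\ge1-2\eta$. This forces $d(q_t,\mu_t)<r$.

By Hoeffding's inequality, the averages of all the $\varphi_q$ over both corpora are within $\eta$ of their means, except with probability $4|Q|\exp(-\eta^2\sqrt N/2)$. This is at most $0.01$ under the respective hypothesis on $N$. Assume the averages are accurate in this sense.

**Scores.** The measure $\gamma G-F_B$ in (3) is non-negative, has mass at most $\gamma$, and is carried by the support of $G$.

If $q$ is at distance at least $r$ from every $\mu_t$, then $K_q(\mu_t)\le\eta$ and $K_q\ge-\eta$ give
$$\hat s(q)\le2(1+\gamma)\eta\le w/25 .$$
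If $d(q,\mu_t)<r$, then $q$ is at distance more than $r$ from the support of $G$ and from the other $\mu_{t'}$. Hence
$$|\hat s(q)-w_tK_q(\mu_t)|\le2(1+\gamma)\eta\le w/25 .$$

Call the candidates at distance less than $r$ from $\mu_t$ its cluster. The largest score in this cluster is within $2\eta+w/25\le w/10$ of $w_t$, so it exceeds $w/2$. No candidate outside the clusters has score as large as $w/2$.

Each cluster has diameter less than $\varepsilon/2$, and different clusters are more than $\varepsilon/2$ apart. Thus each pass through step 3 outputs the best candidate of one cluster, deletes that cluster, and leaves the others intact. When $F$ is known, the cluster of $\mu_t$ is $\{\mu_t\}$. ∎

## B Construction of the filter

### B.1 Proof of Proposition 2

Write $\Delta:=|x-v|$, $\sigma:=x+v$ and $\beta:=|\sqrt x-\sqrt v|$.

**Part (a).** The three terms of (4) are atoms at $0$, $\beta^2$ and $(\sqrt x+\sqrt v)^2$, with non-negative masses. Their total mass is
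$$e^{-2b(x-v)}\big(1+2b(x-v)\big)\le1 .$$
If $x=v$, the total is one, the third mass vanishes, and $\beta=0$.

**Part (b).** Assume $\Delta>0$, and note that $\beta^2\ge\Delta^2/(2\sigma)$.

If $v\ge1/4$, the first atom has no mass, so $f_\theta\le e^{-\theta\beta^2}$, which suffices.

If $v<1/4$ and $\Delta\ge1$, then $b=1$ and $x-v=\Delta$. So $f_\theta\le(1+2\Delta)e^{-2\Delta}\le e^{-\Delta/2}$.

If $v<1/4$ and $\Delta<1$, then $\sigma\le3/2$. The last two atoms carry a fraction $2\sigma/(1-4v+2\sigma)\ge\sigma/2$ of the total mass. Using $1-e^{-y}\ge\frac12\min\{1,y\}$,
$$f_\theta\le1-\tfrac\sigma4\min\{1,\theta\beta^2\}\le1-\tfrac18\min\{\Delta,\theta\Delta^2\}.$$

**Part (c).** Fix $x\ge0$ and let $s:=\sqrt{1+x}$. We first show that
$$|f_\theta(x+s\zeta;v)|\le Ce^{C|\zeta|^2}\qquad\text{for all }\zeta\in\mathbb C. \tag{5}$$
Write the principal square root of $x+s\zeta$ as $\sqrt x+\omega$. Its real part is non-negative, so $|2\sqrt x+\omega|\ge\max\{\sqrt x,|\omega|\}$. Also $\omega(2\sqrt x+\omega)=s\zeta$. This gives $|\omega|^2\le2|\zeta|^2$ if $x\ge1$, and $|\omega|^2\le\sqrt2|\zeta|$ if $x<1$. In both cases $|\omega|^2\le1+2|\zeta|^2$.

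For real $a$ we have $\operatorname{Re}\big((a+\omega)^2\big)\ge a^2/2-|\omega|^2$. So each exponential inside the bracket of (4), evaluated at $x+s\zeta$, has modulus at most $e^{-\beta^2/2+2|\omega|^2}$. Its coefficient has modulus at most
$$b(2\sqrt v+\beta+|\omega|)^2\le3(1+\beta^2+|\omega|^2).$$
The bracket therefore has modulus at most $Ce^{C|\zeta|^2}$. Since $2s|\zeta|\le1+x+|\zeta|^2$, the prefactor has modulus at most $e^{3/2+|\zeta|^2}$. This proves (5).

Next expand $f_\theta(x+s\zeta;v)=\sum_j a_j\zeta^j$, and put $z:=\min\{1,\Delta/s\}$ and $\xi:=x/(1+x)$. We need four estimates.

1. Cauchy's inequality on the circle of radius $\sqrt j$ gives $j!\,a_j^2\le C^j$ for $j\ge1$.
2. We have $1+\sigma\le s^2(2+\Delta/s)$, so $\Delta\ge\Delta^2/(1+\sigma)\ge z^2/3$. By (b), $a_0^2\le e^{-z^2/12}\le1-z^2/24$.
3. The derivative of $f_\theta(\cdot\,;v)$ vanishes at $v$. For $v>0$ this point is an interior maximum by (a), and for $v=0$ the function is $e^{-2x}(1+2xe^{-\theta x})$. By (5), the second derivative in $\zeta$ is bounded on the unit disc, so $|a_1|\le C\Delta/s$ when $\Delta\le s$. Together with estimate 1, this gives $|a_1|\le Cz$.
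4. Since $\xi\le1$ and $\xi\le v+\Delta/s$, we have $\xi\le\min\{1,v\}+z$.

For small enough $\lambda_0$, these estimates yield
$$\sum_{j\ge0}j!\,a_j^2(\lambda\xi)^j\le1-\frac{z^2}{24}+C\lambda z^2+C\lambda^2\big(\min\{1,v\}^2+z^2\big)\le1+C\lambda^2\min\{1,v\}^2. \tag{6}$$

It remains to identify the left side as a second moment. Let $H(t):=f_\theta(\lambda t;v)$ and $t_0:=x/\lambda$, and suppose $x>0$. The monic Charlier polynomials $\chi_j$ are orthogonal under $\mathrm{Poi}(t_0)$, have squared norms $j!\,t_0^j$, and have means $(t-t_0)^j$ under $\mathrm{Poi}(t)$. Hence
$$\psi:=\sum_jH^{(j)}(t_0)\,\chi_j/j!$$
converges in $L^2(\mathrm{Poi}(t_0))$, and its squared norm is the left side of (6).

The density of $\mathrm{Poi}(t)$ with respect to $\mathrm{Poi}(t_0)$ lies in this $L^2$ space. So $\psi$ has mean $H(t)$ under $\mathrm{Poi}(t)$ for every $t\ge0$. Equivalently, $\sum_n\psi(n)t^n/n!=e^tH(t)$, which shows that $\psi$ does not depend on $x$. For $x=0$, the second moment is $f_\theta(0;v)^2\le1$. ∎

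### B.2 Proof of Proposition 1

We construct a randomized statistic and average over its auxiliary randomness at the end.

**Flattening.** Following [19], replace each occurrence of word $i$ by one of $1+\lfloor Dq_i\rfloor$ equally likely copies. This preserves distances between topics. We may therefore assume that there are at most $2D$ words and that $q_i\le1/D$ for all $i$.

**Choice of scale.** Set
$$m:=\frac{\lambda_0}{2}\min\Big\{\ell,\ \max\big\{\ell\sqrt{k/D},\ (kD\ell^2)^{1/4}\big\}\Big\},\qquad\lambda:=\frac{2m}{\ell}\le\lambda_0 .$$
Then
$$D\lambda^2\min\{1,m/D\}^2\le k,\qquad\frac1{m^2}+\frac{D+m}{km^2}\le C\rho(k)^2. \tag{7}$$
The first inequality holds because its left side equals $\min\{4Dm^2/\ell^2,\,4m^4/(D\ell^2)\}$.

If $m=\lambda_0\ell/2$, the second inequality follows from $k\le\ell$. Otherwise $k<D$, so $1/m^2\le D/(km^2)$. The two terms in the maximum then show that $1/(km)$ and $D/(km^2)$, respectively, are at most $C\sqrt D/(\ell k^{3/2})$.

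**Separating $q$ from distant topics.** By Proposition 2(a),
$$\Phi_\theta(p):=\prod_if_\theta(mp_i;mq_i)=\int e^{-\theta y}\,d\pi_p(y),$$
where $\pi_p$ is a non-negative measure on $[0,\infty)$ of mass at most one, and $\pi_q=\delta_0$.

Let $d:=d(p,q)$, so that $\sum_i|mp_i-mq_i|=2md$. Divide the words into two classes according to which term attains the minimum in Proposition 2(b). One class contributes at least $md$ to this sum. For the second class, apply Cauchy–Schwarz with $\sum_i(1+mp_i+mq_i)\le2(D+m)$. We obtain
$$\Phi_\theta(p)\le\exp\Big(-\frac18\min\Big\{md,\ \frac{\theta m^2d^2}{2(D+m)}\Big\}\Big).$$
Take $\theta=k/h$ and $y_0:=h^2/k$. If $d\ge C_0h\rho(k)$ and $C_0$ is large, (7) gives $\Phi_\theta(p)\le e^{-2h}$. Hence
$$\pi_p([0,y_0])\le e^{\theta y_0}\Phi_\theta(p)\le e^{-h}. \tag{8}$$

**Chebyshev amplification.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
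$$g(y):=e^{-y}\,\frac{T_k\big(e^{(y_0-y)/(2k)}\big)^2}{T_k\big(e^{y_0/(2k)}\big)^2}=\sum_{j=0}^{2k}g_j\,e^{-\theta_jy},\qquad\theta_j:=1+\frac j{2k}\in[1,2].$$
Then $g(0)=1$ and $0\le g\le1$ on $[0,\infty)$. From $T_k(1+t)\ge\frac12(1+\sqrt{2t})^k$ and $h\le k$, we get
$$T_k\big(e^{y_0/(2k)}\big)\ge\tfrac12(1+h/k)^k\ge2^{h-1}.$$
So $g(y)\le4e^{-h}$ for $y\ge y_0$. The absolute values of the coefficients of $T_k$ sum to at most $3^k$, and $y_0\le k$, so $\sum_j|g_j|\le(9e)^k$.

Put
$$K^\circ(p):=\int g\,d\pi_p=\sum_jg_j\Phi_{\theta_j}(p).$$
This function takes values in $[0,1]$ and equals one at $q$. By (8), it is at most $5e^{-h}$ when $d(p,q)\ge r$.

**Estimation from one document.** First suppose the document has $\mathrm{Poi}(\ell/2)$ words. Its word counts $n_i\sim\mathrm{Poi}(mp_i/\lambda)$ are then independent. Let $\psi_{ij}$ be given by Proposition 2(c) for $v=mq_i$ and $\theta=\theta_j$, and set
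$$\Psi:=\sum_jg_j\prod_i\psi_{ij}(n_i).$$
Then $\mathbb E\Psi=K^\circ(p)$. By independence, the triangle inequality in $L^2$, and (7),
$$(\mathbb E\Psi^2)^{1/2}\le(9e)^k\exp\big(CD\lambda^2\min\{1,m/D\}^2\big)\le e^{C_1k}$$
for every topic $p$, where $C_1$ is universal.

Replace $\Psi$ by zero if the Poisson length exceeds $\ell$ or if $|\Psi|>2e^{(2C_1+1)k}$. The first event has probability at most $e^{-\ell/6}$. The mean therefore changes by at most
$$e^{C_1k-\ell/12}+\tfrac12e^{-k}\le e^{-k}\le e^{-h},$$
provided $c_0$ is small.

The modified statistic reads at most $\ell$ words. Let $\varphi_q$ be its expectation over the Poisson length and the choice of copies, given an $\ell$-word document. Then $|\varphi_q|\le e^{C_0k}$ for large $C_0$, and $|K_q-K^\circ|\le e^{-h}$ on all topics. ∎

## C Lower bound

### C.1 Proof of Proposition 3

Let $\kappa\ge4$ be a large constant and put $a:=\kappa\varepsilon^2$. We will construct a radius $R\ge k^2\rho(k)^2/5$ and a tensor-valued function $P$, analytic on a neighborhood of $\{|y|\le R\}$, with two properties:

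1. $P(0)=u^{\otimes\ell}$, and $\|P(y)\|_1\le e^k$ for complex $|y|\le R$.
2. For real $y\in[a,R]$, some topic model $\Pi_y$ supported on $\{d(p,u)\ge\varepsilon\}$ satisfies $\|M_\ell(\Pi_y)-P(y)\|_1\le e^{-30k}$.

Group the words into $D/2$ pairs, and note that $k^2\rho(k)^2=Dk/\ell^2+\sqrt{Dk}/\ell+k/\ell$.

**Case $Dk<2\ell^2$.** Let $R:=\max\{k,\sqrt{Dk/2}\}/\ell\le1$. Then $k^2\rho(k)^2\le2R^2+\sqrt2R+R\le5R$.

Under $\Pi_y$, give the words of pair $i$ the probabilities $(1\pm s_i\sqrt y)/D$, where the $s_i$ are independent uniform signs. These topics are at distance $\sqrt y/2\ge\varepsilon$ from $u$. The tensor $P(y):=M_\ell(\Pi_y)$ is a polynomial in $y$ of degree at most $\ell/2$.

Let $s'$ be an independent copy of $s$. For complex $|y|\le R$, Cauchy–Schwarz gives
$$\|P(y)\|_1^2\le D^\ell\|P(y)\|_2^2=\mathbb E\Big(1+\frac{2|y|}D\langle s,s'\rangle\Big)^\ell\le\exp\Big(\min\Big\{\ell|y|,\frac{\ell^2|y|^2}D\Big\}\Big)\le e^k .$$

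**Case $Dk\ge2\ell^2$.** Here $D\ge2\ell\ge2k$. Let $R:=Dk/(2\ell^2)\ge1$. Then $k^2\rho(k)^2\le2R+\sqrt{2R}+1\le5R$.

For $y>0$, let $P(y)$ be the moment tensor of the symmetric Dirichlet distribution with parameter $\alpha=1/y$. Its entry at a document with word counts $(n_i)$ is
$$D^{-\ell}\,\frac{\prod_i\prod_{j=0}^{n_i-1}(1+jy)}{\prod_{j=0}^{\ell-1}(1+jy/D)} .$$
This extends analytically to $|y|\le R$, where $j|y|/D\le1/2$ in the denominator, and $P(0)=u^{\otimes\ell}$. Comparing with the probability tensor $P(|y|)$ gives
$$\|P(y)\|_1\le\prod_{j<\ell}\frac{1+jR/D}{1-jR/D}\le e^{3\ell^2R/(2D)}\le e^k .$$

Let $\Pi_y$ be this Dirichlet distribution conditioned on $d(p,u)\ge\varepsilon$. We bound the discarded probability, assuming as we may that $\varepsilon\le1/16$.

If $d(p,u)<\varepsilon$, then at least $D/4$ pairs $(i,i')$ satisfy $|p_i-1/D|+|p_{i'}-1/D|\le8\varepsilon/D$. For each such pair, the ratio $p_i/(p_i+p_{i'})$ is within $4\varepsilon$ of $1/2$. Under the Dirichlet distribution, the ratios of the $D/2$ pairs are independent $\mathrm{Beta}(\alpha,\alpha)$ variables. Their density at $t\in[1/4,3/4]$ is
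$$\frac{2\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}\big(4t(1-t)\big)^{\alpha-1}\le2\sqrt\alpha,$$
where we used $\Gamma(\alpha+\frac12)\le\sqrt\alpha\,\Gamma(\alpha)$. So for $y\ge a$ the discarded probability is at most
$$2^{D/2}(16/\sqrt\kappa)^{D/4}\le\tfrac12e^{-30k},$$
once $\kappa$ is large. This proves property 2.

**Extrapolation.** Let $J:=\lceil13k\rceil\le14k$ and $a':=R/8$. For small $c_2$,
$$t:=\sqrt{a/a'}\le\frac{\sqrt{40\kappa}\,\varepsilon}{k\rho(k)}\le\frac12 .$$
Let $y_0,\dots,y_J$ be the extremal points of $T_J$ rescaled to $[a,a']$. Let $b_0,\dots,b_J$ be the values at zero of the corresponding Lagrange basis polynomials, so that $\sum_jb_j=1$. The $b_j$ alternate in sign, as do the values of the rescaled $T_J$ at the nodes. Hence
$$\sum_j|b_j|=T_J\Big(\frac{a'+a}{a'-a}\Big)\le\Big(\frac{1+t}{1-t}\Big)^J\le\min\{3^J,e^{3Jt}\}.$$

Set $\nu:=\sum_jb_j\Pi_{y_j}$. It has total mass one, and $\|\nu\|\le e^{3Jt}\le e^{C_2\varepsilon/\rho(k)}$. By Cauchy's inequality, $P$ differs from its degree-$J$ Taylor polynomial by at most $e^k8^{-J}$ on $[0,a']$. Extrapolation is exact for that polynomial, so
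$$\|M_\ell(\nu)-u^{\otimes\ell}\|_1\le3^J\big(e^k8^{-J}+e^{-30k}\big)\le e^{-10k}.$$

**Exact equality when $k=\ell$.** In the first case $P$ has degree at most $J$, so there is no error.

In the second case, let $E:=u^{\otimes\ell}-M_\ell(\nu)$, which is a symmetric tensor. For $z\in[D]^\ell$ and non-empty $S\subseteq[\ell]$, let $p_{z,S}$ be the empirical distribution of $(z_j)_{j\in S}$. The polarization identity gives
$$E=\sum_zE_z\sum_{S\ne\emptyset}(-1)^{\ell-|S|}\,\frac{|S|^\ell}{\ell!}\,p_{z,S}^{\otimes\ell}.$$
Each $p_{z,S}$ uses at most $\ell\le D/2$ words, so it is at distance at least $1/2$ from $u$. Thus $E=M_\ell(\nu')$ for a signed measure $\nu'$ on such topics, with $\|\nu'\|\le(2e)^\ell e^{-10\ell}\le1$. The total mass of $\nu'$ is the sum of the entries of $E$, which is zero. Replace $\nu$ by $\nu+\nu'$. ∎

### C.2 Proof of Theorem 2

Choose two disjoint blocks of $D_0:=2\lfloor(D-1)/4\rfloor\ge D/4$ words each. Let $u_1,u_2$ be the uniform topics on these blocks, and let $u_0$ be a topic concentrated on one further word.

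Let $\rho_0\ge\rho_*/2$ be the value of $\rho(k_*)$ with $D_0$ in place of $D$. If $k_*=\ell$, then $k_*\rho_0\ge1$. Otherwise $k_*=\log N\ge\Lambda$. In either case, for small $c$, Proposition 3 applies on each block with $k=k_*$.

It gives signed measures $\nu^1,\nu^2$, which we take to be copies of each other. Their positive parts have mass
$$Z=\frac{1+\|\nu^1\|}2\le\frac32e^{2cC_2\Lambda}\le\frac32\Big(\frac\gamma w\Big)^{1/10}\le\frac{\gamma}{3w},$$
where the last step uses $\gamma/w\ge6$.

Define the topic models $H_i:=\nu^i_+/Z$ and $H_i':=(\delta_{u_i}+\nu^i_-)/Z$. The support of $H_i$ is at distance at least $\varepsilon$ from $u_i$, while $H_i'$ gives $u_i$ mass at least $3w/\gamma$. Put
$$F:=w\delta_{u_1}+w\delta_{u_2}+(1-2w)\delta_{u_0},\qquad G_1:=\frac{H_1+H_2'+\delta_{u_0}}3,\qquad G_2:=\frac{H_1'+H_2+\delta_{u_0}}3 .$$
Then $F-w\delta_{u_i}\le\gamma G_i$, and $u_i$ is at distance at least $\varepsilon$ from the support of $G_i$. So $(F,G_i)$ is admissible, and its only foreground-specific topic is $u_i$.

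If $\log N\ge\ell$, then $M_\ell(G_1)=M_\ell(G_2)$. Otherwise $\|M_\ell(G_1)-M_\ell(G_2)\|_1\le N^{-10}$, and the laws of the two corpora are within $N^{-9}<0.01$ in total variation. Since $d(u_1,u_2)=1$, no estimate is at distance less than $1/2$ from both topics. The two error probabilities therefore sum to at least $0.99$. ∎
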